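\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\hb}{\hat{\beta}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hy}{\hat{y}^*}
\newcommand{\bu}{\beta_{\mathtt{U}}}
\newcommand{\cp}{c_{\mathtt{P}}}
\newcommand{\yu}{y_{\mathtt{U}}}
\newcommand{\yp}{y_{\mathtt{P}}}
\newcommand{\EE}{\mathbf{EE}}

\begin{document}

\title{Short Lyapunov Proofs for Coupled Behavioral and Disease Dynamics with Reinfection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the stability classifications of Satapathi, Dhar, Hota and Srivastava for SIS and SIRI epidemics with strategic protection. As in their model, protection is costly and partially effective, and infected individuals prefer to use it. Infection and recovery rates are positive. All the proofs rest on one scalar inequality, which expresses that a higher prevalence leads to more protection. For the SIRI epidemic in the limit of instantaneous behavioral response, this inequality yields a piecewise linear Lyapunov function that is valid in every parameter regime and across both switching lines. For the SIS epidemic with replicator dynamics, it yields a relative entropy Lyapunov function. The latter replaces five Jacobian computations, and also shows that the stable equilibrium attracts every interior initial condition.
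\end{abstract}

\section{Introduction}

When recovery does not confer full immunity, a disease may persist indefinitely, and its long-run level depends on how people respond to it. Two standard models of such diseases are the susceptible-infected-susceptible (SIS) model and the susceptible-infected-recovered-infected (SIRI) model. The second allows first and repeated infections to occur at different rates. For fixed behavior, it was classified by \citet{pagliara}.

Game-theoretic models let behavior react to prevalence. \citet{theo} studied an SIS epidemic in which protection removes all risk. \citet{source} allowed partial protection, let its adoption follow the replicator dynamics, and treated both epidemics. A networked SIS version was studied by \citet{network}, who proved existence and uniqueness of the endemic equilibrium and observed convergence numerically. More recently, \citet{maitra} analyzed local stability under logit learning with different payoffs. Global stability results for a related SIS model with imitation are reported in \citet{pattern}.

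The classification in \citet{source} is obtained one case at a time. Their SIS result (Proposition 1) examines the Jacobian at five equilibria. Their principal global result (Proposition 4) concerns the switched SIRI system that arises when behavior is fast. Its proof has five cases and two subcases, follows trajectories from one switching region to the next, and uses both input-to-state stability and the theorem of \citet{pagliara}. We know of no later simplification.

In this paper, we prove these results and their companions from a single inequality (Lemma~\ref{lem:key}). First, in Section~\ref{sec:sis}, we treat the SIS epidemic with one Lyapunov function, which gives convergence from every interior initial condition as well as local stability. Second, in Section~\ref{sec:siri}, we show that in the switched SIRI system a weighted distance to one explicit point never increases. Convergence of every solution follows without tracking the switches. The regimes are then read off from the sign of an affine function, both for strengthened and for compromised immunity. Our Propositions 1, 2, 4 and 5 correspond to those with the same numbers in \citet{source}. Beyond the existence of solutions, the only outside result we use is LaSalle's principle, and it is needed only for Proposition~\ref{prop:sis}.

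The ingredients have precedents. Relative entropy is the classical Lyapunov function for replicator dynamics \citep{hofbauer}, and logarithmic functions are standard for epidemics \citep{korobeinikov}. \citet{martins} add an epidemic term to a behavioral term in a setting with designed payoffs. The view of the susceptible proportion as a vanishing input is due to \citet{source}, and absorbing such an input into a weighted sum is a standard device for cascades. Our contribution is the choice of functions that makes the case analysis unnecessary.

\section{SIS Epidemic Coupled with Replicator Dynamics}\label{sec:sis}

We recall the model of \citet{source}. Let $y$ be the infected proportion. Let $z_S$ and $z_I$ be the unprotected fractions of the susceptible and infected groups. Infected individuals recover at rate $\gamma>0$. They transmit at rate $\beta>0$ when protected and at rate $\bu>\beta$ otherwise. For a susceptible individual, protection costs $\cp>0$ and multiplies the risk of infection by $\alpha\in(0,1)$, while infection costs $L>0$. An infected individual gains $\delta>0$ by using protection. Set
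\[
p:=\alpha+(1-\alpha)z_S,\qquad B:=\beta+(\bu-\beta)z_I,\qquad \theta:=\frac{\cp}{L(1-\alpha)\beta}.
\]
In the notation of \citet{source}, $\beta=\beta_{\mathtt P}$, $\delta=c_{\mathtt{IU}}-c_{\mathtt{IP}}$ and $\theta=y^*_{\mathrm{int}}$. Positivity of $\beta$ is needed for this threshold to be defined. With a timescale parameter $\epsilon>0$, the dynamics is
\begin{equation}\label{eq:sis}
\begin{aligned}
\dot y&=y\,[Bp(1-y)-\gamma],\\
\epsilon\dot z_S&=z_S(1-z_S)\,L(1-\alpha)(\beta\theta-By),\\
\epsilon\dot z_I&=-\delta z_I(1-z_I).
\end{aligned}
\end{equation}
The state space $[0,1]^3$ is forward invariant, because $\dot y<0$ on the face $y=1$ and the other faces are invariant. Throughout the paper, stability means Lyapunov stability within the state space.

When $z_I=0$, protection pays off exactly when $y>\theta$. Hence the values of $p$ that are best responses form the set
\[
P(y):=\begin{cases}\{1\},&y<\theta,\\ [\alpha,1],&y=\theta,\\ \{\alpha\},&y>\theta.\end{cases}
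\]
Let $\yu:=1-\gamma/\beta$ and $\yp:=1-\gamma/(\alpha\beta)$. Table~\ref{tab} divides the parameters into four regimes and assigns a pair $(y^*,p^*)$ to each. In every row, $y^*\in[0,1)$ and $p^*\in P(y^*)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{The four regimes. Regimes III and IV are empty if $\theta\ge1$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Regime & Recovery rate & Equivalently & $y^*$ & $p^*$\\ \hline
I & $\gamma\ge\beta$ & $\yu\le0$ & $0$ & $1$\\
II & $\beta(1-\theta)\le\gamma<\beta$ & $0<\yu\le\theta$ & $\yu$ & $1$\\
III & $\alpha\beta(1-\theta)<\gamma<\beta(1-\theta)$ & $\yp<\theta<\yu$ & $\theta$ & $\gamma/(\beta(1-\theta))$\\
IV & $\gamma\le\alpha\beta(1-\theta)$ & $\theta\le\yp$ & $\yp$ & $\alpha$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}[Restoring Inequality]\label{lem:key}
Let $y\in[0,1]$, and let $p\in P(y)$ or $p=p^*$. Then
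\[
(y-y^*)\,[\beta p(1-y)-\gamma]\le-\alpha\beta\,(y-y^*)^2 .
\]
\end{lemma}

\begin{proof}
Since $P$ is nonincreasing and $p^*\in P(y^*)$, we have $(y-y^*)(p-p^*)\le0$. The left side is therefore at most
\[
(y-y^*)[\beta p^*(1-y)-\gamma]=(y-y^*)[\beta p^*(1-y^*)-\gamma]-\beta p^*(y-y^*)^2 .
\]
The first term on the right is $y(\beta-\gamma)\le0$ in regime I and is zero in the other regimes. Finally, $p^*\ge\alpha$.
\end{proof}

\subsection{Equilibria and Their Stability}

Let $z^*:=(p^*-\alpha)/(1-\alpha)$ and $\mathbf E^*:=(y^*,z^*,0)$.

\begin{proposition}[SIS Equilibria]\label{prop:sis}
For every $\epsilon>0$, the dynamics \eqref{eq:sis} has the following properties.
\begin{enumerate}
\item The equilibria with $z_I=0$ are: $\mathbf{E0}=(0,0,0)$ and $\mathbf{E1}=(0,1,0)$ for all parameters; $\mathbf{E2}=(\yu,1,0)$ when $\gamma<\beta$; $\mathbf{E3}=(\theta,z^*,0)$ in regime III; and $\mathbf{E4}=(\yp,0,0)$ when $\gamma<\alpha\beta$.
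\item The point $\mathbf E^*$, which is $\mathbf{E1}$, $\mathbf{E2}$, $\mathbf{E3}$, $\mathbf{E4}$ in regimes I, II, III, IV respectively, is asymptotically stable. It attracts every solution with $y(0)>0$, $0<z_S(0)<1$ and $z_I(0)<1$.
\item All other equilibria are unstable.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sis}.

\begin{remark}
Read literally, Proposition 1 of \citet{source} lists $\mathbf{E1}$, $\mathbf{E2}$ and $\mathbf{E4}$ as unstable at the ties $\gamma=\beta$, $\yu=\theta$ and $\yp=\theta$, respectively. The Jacobian has a zero eigenvalue there, so linearization does not decide these cases. Statement 2 shows that, within $[0,1]^3$, these points are asymptotically stable. Away from the ties, the two classifications agree.
\end{remark}

\subsection{The Limit of Fast Behavior}

The reduced model for $\epsilon\to0$ replaces behavior by the best response:
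\begin{equation}\label{eq:red}
\dot y=y\,[\beta p(1-y)-\gamma],\qquad p\in P(y).
\end{equation}
Here and below, a solution of an inclusion is a locally absolutely continuous function that satisfies it for almost every $t$, and relations between derivatives hold almost everywhere. Solutions exist because the right side is upper semicontinuous with nonempty compact convex values \citep{filippov}. Our results apply to every solution, so uniqueness is not needed.

\begin{proposition}[Reduced SIS Dynamics]\label{prop:red}
Every solution of \eqref{eq:red} with $y(0)\in(0,1]$ converges monotonically to $y^*$. In regime III, $y^*=\theta$ is a sliding mode: the solution reaches it in finite time and stays there.
\end{proposition}

The proof is in Appendix~\ref{app:red}.

\section{SIRI Epidemic under Fast Behavior}\label{sec:siri}

Now let $s$, $y$ and $r=1-s-y$ be the susceptible, infected and recovered proportions. Recovered individuals are reinfected at rate $\hb>0$ by protected infected individuals, and they face the same choice as susceptible ones. We write $\hth$, $\hat P$ and $\hy$ for the objects of Section~\ref{sec:sis} with $\hb$ in place of $\beta$. The reduced model is
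\begin{equation}\label{eq:siri}
\dot s=-\beta p\,sy,\qquad \dot y=(\beta p\,s+\hb q\,r-\gamma)\,y,\qquad \dot r=(\gamma-\hb q\,r)\,y,
\end{equation}
with $p\in P(y)$ and $q\in\hat P(y)$. For $\beta>\hb$ and $\beta<\hb$, this is the switched system of Propositions 4 and 5 of \citet{source}, respectively, including the inclusions on the switching lines.

We have $|\dot s|\le Cs$, $|\dot y|\le Cy$ and $\dot r\ge-Cr$ for a constant $C$. Hence the simplex $s,y,r\ge0$ is forward invariant, and $y(0)>0$ implies $y(t)>0$ for all $t$. We use $(s,y)$ as coordinates on it.

\subsection{Convergence for Arbitrary Reinfection Rates}

Each point $(\bar s,0)$ is an infection-free equilibrium (IFE). The growth rate of a small outbreak near it is $\lambda(\bar s)$, where
\[
\lambda(s):=\beta s+\hb(1-s)-\gamma .
\]

\begin{proposition}[SIRI Dichotomy]\label{prop:main}
For all $\beta,\hb>0$, the dynamics \eqref{eq:siri} has the following properties.
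\begin{enumerate}
\item If $\gamma<\hb$, the only equilibrium with $y>0$ is $\EE:=(0,\hy)$. If $\gamma\ge\hb$, there is none.
\item Every solution with $y(0)>0$ converges, either to $\EE$ or to an IFE with $\lambda(\bar s)\le0$.
\item An IFE is stable if $\lambda(\bar s)<0$ and unstable if $\lambda(\bar s)>0$.
\item If $\gamma<\hb$, then $\EE$ is asymptotically stable. If $\alpha\hb(1-\hth)<\gamma<\hb(1-\hth)$, it is a \emph{sliding mode}: every solution converging to it reaches the line $y=\hth$ in finite time and stays on it.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:main}. It shows that $|y-\hy|+Ks$ is a Lyapunov function for a suitable constant $K$.

For $\beta\ne\hb$, set $r_c:=(\beta-\gamma)/(\beta-\hb)$. At an IFE with recovered proportion $\bar r=1-\bar s$, we then have
\begin{equation}\label{eq:sign}
\lambda(\bar s)=(\beta-\hb)(r_c-\bar r).
\end{equation}

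\subsection{Strengthened Immunity}

\begin{proposition}[Classification for $\beta>\hb$]\label{prop:strong}
Let $\beta>\hb>0$, and consider solutions of \eqref{eq:siri} with $y(0)\in(0,1]$.
\begin{enumerate}
\item If $\gamma>\beta$, there is no endemic equilibrium, $y$ decreases monotonically to $0$, and the set of IFE is globally asymptotically stable.
\item If $\hb<\gamma<\beta$, there is no endemic equilibrium, and each IFE with $\bar r<r_c$ is unstable. The IFE with $\bar r>r_c$ are stable, both individually and as a set, and every solution converges to one of them.
\item If $\hb(1-\hth)<\gamma<\hb$, then $\EE$ is the point $(y,r)=(1-\gamma/\hb,\ \gamma/\hb)$.
\item If $\alpha\hb(1-\hth)<\gamma<\hb(1-\hth)$, then $\EE$ is the sliding mode $(y,r)=(\hth,\ 1-\hth)$.
\item If $\gamma<\alpha\hb(1-\hth)$, then $\EE$ is the point $(y,r)=(1-\gamma/(\alpha\hb),\ \gamma/(\alpha\hb))$.
\end{enumerate}
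In cases 3--5, every IFE is unstable, while $\EE$ is the only endemic equilibrium, is stable, and attracts every such solution.
\end{proposition}

\subsection{Compromised Immunity}

\begin{proposition}[Classification for $\beta<\hb$]\label{prop:weak}
Let $\hb>\beta>0$, and consider solutions of \eqref{eq:siri} with $y(0)\in(0,1]$.
\begin{enumerate}
\item If $\gamma>\hb$, there is no endemic equilibrium, $y$ decreases monotonically to $0$, and the set of IFE is globally asymptotically stable.
\item If $\gamma<\hb$, then $\EE$ is the only endemic equilibrium and is asymptotically stable. Cases 3--5 of Proposition~\ref{prop:strong} again give its location and the range in which it is a sliding mode.
\item If $\gamma<\beta$, every IFE is unstable and every solution converges to $\EE$.
\item If $\beta<\gamma<\hb$, an IFE is stable when $\bar r<r_c$ and unstable when $\bar r>r_c$. Every solution converges to $\EE$ or to an IFE with $\bar r\le r_c$.
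\end{enumerate}
\end{proposition}

Both propositions are derived in Appendix~\ref{app:cases}.

\begin{remark}
For compromised immunity, \citet{source} state only local results when $\gamma<\hb$. The global convergence in statements 3 and 4 requires no extra work here, because the proof of Proposition~\ref{prop:main} never uses the order of the two thresholds.
\end{remark}

\section{Conclusion}

Monotonicity of the best response gives one restoring inequality, and this inequality gives one Lyapunov function for each epidemic. The parameter regimes determine where these functions are minimized, but do not change the argument. We have not determined the exact basins of attraction in the bistable SIRI regime, nor treated the SIRI epidemic with behavior evolving at finite speed.

\appendix

\section{Proofs for Section~\ref{sec:sis}}

\subsection{Proof of Proposition~\ref{prop:sis}}\label{app:sis}

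\begin{proof}
Let $z_I=0$. If $z_S=1$, the equation $\dot y=0$ gives $y\in\{0,\yu\}$. If $z_S=0$, it gives $y\in\{0,\yp\}$. If $0<z_S<1$, an equilibrium requires $y=\theta$ and $\beta p(1-\theta)=\gamma$ with $p\in(\alpha,1)$, which is regime III. This proves statement 1.

Let $D(a\|x):=a\ln\frac ax+(1-a)\ln\frac{1-a}{1-x}$, where a term with coefficient zero is omitted. As a function of $x\in[0,1]$, it is continuous with values in $[0,\infty]$ and vanishes only at $x=a$. Where it is finite it is smooth, and $\dot x=x(1-x)h$ implies $\frac{d}{dt}D(a\|x)=(x-a)h$. Define
\[
V:=D(y^*\|y)+\frac{\epsilon}{L}\,D(z^*\|z_S)+\frac{\epsilon\bu}{\delta}\,D(0\|z_I).
\]
Where $V$ is finite we have $y<1$. Using $(1-\alpha)(z_S-z^*)=p-p^*$, we obtain
\begin{align*}
\dot V&=(y-y^*)\Big[Bp-\frac{\gamma}{1-y}\Big]+(p-p^*)(\beta\theta-By)-\bu z_I\\
&=\frac{(y-y^*)[\beta p^*(1-y)-\gamma]}{1-y}+\beta(p-p^*)(\theta-y^*)+z_I\big[(\bu-\beta)(yp^*-y^*p)-\bu\big].
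\end{align*}
The first term is at most $-\alpha\beta(y-y^*)^2$ by Lemma~\ref{lem:key}. The second is nonpositive because $p^*\in P(y^*)$. The third is at most $-\beta z_I$ because $yp^*-y^*p\le1$. Thus the compact sublevel sets of $V$ are forward invariant. They shrink to $\mathbf E^*$, so this point is stable.

LaSalle's principle \citep[Theorem 4.4]{khalil} states that, in a compact forward invariant set on which $\dot V\le0$, every solution approaches the largest invariant subset of $\{\dot V=0\}$. On that subset, $y\equiv y^*$, $z_I\equiv0$ and $(p-p^*)(\theta-y^*)\equiv0$. If $y^*\ne\theta$, this gives $p=p^*$. If $y^*=\theta$, then $\dot y=0$ gives $p=p^*$. Hence every solution with $V<\infty$ converges to $\mathbf E^*$. This covers a neighborhood of $\mathbf E^*$ and all the initial conditions in statement 2, since a solution starting at $y=1$ enters $y<1$ immediately.

Any other equilibrium has interior points arbitrarily close to it. Their solutions converge to $\mathbf E^*$, so that equilibrium is unstable.
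\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}\label{app:red}

\begin{proof}
Lemma~\ref{lem:key} gives $(y-y^*)\dot y\le-\alpha\beta y(y-y^*)^2$. Thus $y$ moves monotonically toward $y^*$ without crossing it, and its limit $\bar y$ satisfies $\bar y(\bar y-y^*)=0$. Since $\bar y$ lies between $y(0)>0$ and $y^*$, we get $\bar y=y^*$. In regime III, $\dot y/y\ge\beta(1-\theta)-\gamma>0$ below $\theta$, and $\dot y/y\le\alpha\beta(1-\theta)-\gamma<0$ above it. So $\theta$ is reached in finite time.
\end{proof}

\section{Proofs for Section~\ref{sec:siri}}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Substituting $r=1-s-y$ in \eqref{eq:siri} gives
\begin{equation}\label{eq:split}
\dot y=y\,[\hb q(1-y)-\gamma]+(\beta p-\hb q)\,sy .
\end{equation}
An equilibrium with $y>0$ has $s=0$, so the bracket vanishes. Lemma~\ref{lem:key}, applied with $\hb$, then forces $y=\hy$. Conversely, Table~\ref{tab} shows that $\hy>0$ exactly when $\gamma<\hb$, and that $(0,\hy)$ is then an equilibrium. This proves statement 1.

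\smallskip\noindent\textbf{The Lyapunov function.}
Let $m:=\alpha\min\{\beta,\hb\}$, $M:=\max\{\beta,\hb\}$ and
\[
W:=|y-\hy|+\frac{2M}{m}\,s .
\]
By \eqref{eq:split} and Lemma~\ref{lem:key},
\[
\frac{d}{dt}|y-\hy|\le\big(-m|y-\hy|+Ms\big)\,y .
\]
This also holds at times when $y=\hy$, since the derivative of a nonnegative function vanishes at any zero where it exists. As $\dot s\le-msy$, we conclude that
\begin{equation}\label{eq:W}
\dot W\le-\big(m|y-\hy|+Ms\big)\,y\le-\frac m2\,yW .
\end{equation}

Both $W$ and $s$ are nonincreasing, so $s$ and $|y-\hy|$ converge. Since $y$ is continuous, it converges too. If its limit is positive, \eqref{eq:W} gives $W\to0$, and the solution tends to $\EE$. Otherwise the solution tends to an IFE.

\smallskip\noindent\textbf{Near an IFE.}
For $y<\min\{\theta,\hth\}$ we have $p=q=1$, so
\begin{equation}\label{eq:low}
\dot s=-\beta sy,\qquad \dot y=[\lambda(s)-\hb y]\,y .
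\end{equation}
If $\lambda(\bar s)>0$, then $\dot y\ge\eta y$ on a neighborhood of $(\bar s,0)$ for some $\eta>0$. Every solution with $y>0$ must leave that neighborhood. Hence $(\bar s,0)$ is unstable and is not the limit of such a solution. If $\lambda(\bar s)<0$, then $\dot y\le-\eta y$ on a neighborhood for some $\eta>0$. Since $|\dot s|\le\beta y$, the function $|s-\bar s|+(\beta/\eta)y$ is nonincreasing there, and $(\bar s,0)$ is stable. This proves statements 2 and 3.

\smallskip\noindent\textbf{Near $\EE$.}
Stability follows from \eqref{eq:W}. If $W(0)<\hy$, then $y\ge\hy-W(0)>0$ at all times, so $W\to0$ and $\EE$ is asymptotically stable. In the sliding range, $\hy=\hth$. The bracket in \eqref{eq:split} is then at least $\hb(1-\hth)-\gamma>0$ for $y<\hth$, and at most $\alpha\hb(1-\hth)-\gamma<0$ for $y>\hth$. Along a solution tending to $\EE$, the last term of \eqref{eq:split} tends to zero. Eventually, therefore, $|y-\hth|$ decreases at a rate bounded away from zero whenever it is positive. It reaches zero in finite time and stays there.
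\end{proof}

\subsection{Proofs of Propositions~\ref{prop:strong} and~\ref{prop:weak}}\label{app:cases}

\begin{proof}
The existence, location, stability and sliding behavior of $\EE$ are given by Proposition~\ref{prop:main} and Table~\ref{tab}. For the rest, note that $\lambda$ takes its values between $\beta-\gamma$ and $\hb-\gamma$. Note also that $\dot y\le\lambda(s)y$ everywhere, because $p,q\le1$ and $r\le1-s$.

If $\gamma>\max\{\beta,\hb\}$, then $\lambda<0$ on $[0,1]$, so $y$ decreases exponentially. This gives statement 1 of both propositions.

If $\gamma<\min\{\beta,\hb\}$, then $\lambda>0$ on $[0,1]$. By Proposition~\ref{prop:main}, every IFE is unstable and every solution with $y(0)>0$ tends to $\EE$. This gives cases 3--5 of Proposition~\ref{prop:strong} and statement 3 of Proposition~\ref{prop:weak}.

If $\gamma$ lies strictly between $\beta$ and $\hb$, then \eqref{eq:sign} and Proposition~\ref{prop:main} give the stability of the individual IFE and the possible limits. This completes Proposition~\ref{prop:weak}.

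Two details remain for $\hb<\gamma<\beta$. Put $s_c:=1-r_c\in(0,1)$. We know that the solution tends to an IFE with $\bar s\le s_c$, and we must exclude equality. If $\bar s=s_c$, then $s\ge s_c$ and $\lambda(s)\ge0$ at all times. For large $t$, \eqref{eq:low} gives
\[
\frac{d}{dt}\big(\beta\ln y-\hb\ln s\big)=\beta\lambda(s)\ge0,
\]
which contradicts $y\to0$ and $s\to s_c>0$.

Finally, the $\ell^1$ distance from $(s,y)$ to the set of IFE with $\bar s<s_c$ is $y+\max\{s-s_c,0\}$. While $s>s_c$, its derivative is $-\dot r\le(\hb-\gamma)y\le0$. Once $s\le s_c$, its derivative is $\dot y\le\lambda(s)y\le0$. Hence this set is stable.
\end{proof}

\end{document}
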